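# On the number of slack matrices in LMI synthesis for weakly-hard real-time control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers control systems in which at most $d$ out of any $s$ consecutive control inputs are lost. Seidel, Lang, and Allgöwer design controllers for such systems by linear matrix inequalities (LMIs) on a graph. Their non-switched design uses one slack matrix for the whole graph, and their switched design uses one per node. We study what can be achieved with $N$ distinct slack matrices. For every plant with more unstable eigenvalues than inputs, the LMIs are infeasible unless $N$ grows linearly in $d$, however long the window is. For a family of second-order plants, we find the smallest $N$ exactly. We then consider the hold strategy, plants with a single unstable pole $\lambda>1$ that satisfy nondegeneracy conditions, and large $d$ below a fixed fraction of $s$. Here the best certified $\ell_2$-gain is of order $\max\{\lambda^d,\lambda^{3d/2-\Theta(N)}\}$, and every controller returned by the non-switched design has an actual gain of order at least $\lambda^{3d/2}$. Finally, we give a non-switched design that uses $O(d)$ prescribed multiples of one slack matrix. It tolerates a positive fraction of losses for every stabilizable plant, and it attains the optimal order $\lambda^d$ in the single-pole case.

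**Keywords:** control over communication, switched systems, linear matrix inequalities

## I. INTRODUCTION

Packet dropouts and deadline misses both leave a plant without a new control input. The simplest deterministic model of this effect limits the number of consecutive losses [2]. Weakly-hard real-time (WHRT) constraints [3] are more informative, since they limit the number of losses in a moving window. A design can then rely on a recovery period after each long burst.

Stability and stabilization under WHRT constraints are treated in [4], [5], [6] by means of a graph that generates the admissible loss sequences. Seidel, Lang, and Allgöwer [1] add $\ell_2$-performance, and [7] extends their framework to robust quadratic performance. The synthesis conditions of [1] assign a Lyapunov matrix to every node and separate it from the controller by a slack matrix, following [8], [9]. A common slack matrix yields a non-switched controller, which needs no acknowledgments. One slack matrix per node yields a switched controller. It is noted in [1] that the first choice is conservative, but in the example given there the two certified gains differ by less than one percent.

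Existing results on the limits of such methods address other quantities. They include accuracy bounds for graph-based stability analysis [10], lower bounds on the complexity of Lyapunov functions [11], controllability under losses [12], and the need for controller memory [13]. We are not aware of a result that quantifies the cost of sharing slack matrices under WHRT constraints.

This paper determines that cost in terms of the number $d$ of losses per window and the number $N$ of distinct slack matrices. The lower bounds on $N$ and on the certified gain hold even if every node has its own controller gain.

1. If the unstable part of the plant is not fully actuated, feasibility requires $N>d/c$, where $c$ depends only on the state matrix. The non-switched design of [1] therefore fails at a fixed number of losses, for every window length and for both the zero and the hold strategy. The underlying bound is attained by a second-order family (Theorems 1 and 2).
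2. Suppose that inputs are held, that the disturbance reaches an unstable eigenvalue $\lambda$, and that the plant satisfies a rank condition at frequency zero. Then $N=o(d)$ forces a certified gain of at least $|\lambda|^{(3/2-o(1))d}$. If $\lambda$ is simple, the actual gain under the non-switched design is of order at least $|\lambda|^{3d/2}$ (Theorems 3 and 4).
3. For every stabilizable plant, $O(d)$ slack matrices and a non-switched controller suffice when $d$ is a small fraction of the window. For one positive unstable pole, we obtain the whole trade-off between $N$ and the gain, up to the constant that multiplies $N$ (Theorems 5 and 6).

The second result applies to the example plant of [1] when it is operated with the hold strategy.

Section II fixes the setup. Sections III and IV contain the lower bounds for stabilization and for the $\ell_2$-gain. Section V presents the matching designs, Section VI evaluates two examples, and Section VII concludes.

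### A. Notation

We write $X\succ0$ for positive definiteness, $X^*$ for the conjugate transpose, and $|x|$ for the Euclidean norm. For $P\succ0$, let $|x|_P^2=x^*Px$, with induced norm $\|\cdot\|_P$. Blocks determined by symmetry are shown as $\ast$. An eigenvalue is called unstable if its modulus exceeds one. The letter $M$ denotes positive constants that may change from line to line. They never depend on the WHRT constraint, on $N$, or on an edge of the graph.

## II. SETUP

We consider the plant

$$
x_{k+1}=Ax_k+Bu_k+B^ww_k,\qquad z_k=Cx_k+Du_k+D^ww_k \tag{1}
$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. After a successful control attempt, $u_k$ is a linear function of $x_k$. After a loss, $u_k=0$ (zero strategy) or $u_k=u_{k-1}$ (hold strategy), cf. [14]. The attempt at $k=0$ is successful. The $\ell_2$-gain is the supremum of $\|z\|_2/\|w\|_2$ for $x_0=0$, taken over all nonzero $w\in\ell_2$ and all admissible loss sequences.

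### A. WHRT constraint and lifted graph

The constraint $\binom rs$ requires at least $r\ge1$ successes in every window of $s$ attempts. We set $d:=s-r$. Let $\alpha_t$ be the number of losses that follow the $t$-th success. The constraint holds if and only if

$$
\alpha_t+\dots+\alpha_{t+r-1}\le d\quad\text{for all }t.
$$

**Definition 1 (Lifted graph).** The nodes are the tuples $i=(i_1,\dots,i_{r-1})$ of nonnegative integers with $|i|:=i_1+\dots+i_{r-1}\le d$. For each integer $0\le l\le d-|i|$, there is an edge $(i,j,l)$ with label $l$ to $j=(i_2,\dots,i_{r-1},l)$. The zero tuple is denoted by $o$. For $r=1$, it is the only node.

The admissible sequences $\alpha$ are the label sequences of the walks starting at $o$. The graph has $\binom{s-1}{r-1}$ nodes and $\binom sr$ edges. For $r=2$, $s=4$, it is the lifted graph drawn in [1]. For $r=4$, $s=10$, it has the 84 nodes and 210 edges reported there.

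### B. Lifted system

Consider a success at state $x$ with input $u=K_ix$, followed by $l$ losses. Stack the corresponding $l+1$ samples of $w$ and $z$ into $\tilde w$ and $\tilde z$. The state $x^+$ at the next success and the output satisfy

$$
x^+=(\mathcal A_l+\mathcal B_lK_i)x+\mathcal B^w_l\tilde w,\qquad
\tilde z=(\mathcal C_l+\mathcal D_lK_i)x+\mathcal D^w_l\tilde w. \tag{2}
$$

Here $\mathcal A_l=A^{l+1}$ and $\mathcal B^w_l=[A^lB^w\ \cdots\ B^w]$. Further, $\mathcal B_l=A^lB$ for the zero strategy, and $\mathcal B_l=\sum_{k=0}^lA^kB$ for the hold strategy. The output matrices are obtained by stacking (1). We abbreviate $\mathcal A^{\rm cl}_{i,l}=\mathcal A_l+\mathcal B_lK_i$, and we omit $i$ if the controller is non-switched.

### C. Synthesis LMI

The synthesis condition of [1, Sec. V] asks for symmetric $S_i$ and matrices $G_i,R_i$ such that

$$
\begin{bmatrix}
G_i+G_i^\top-S_i&\ast&\ast&\ast\\
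0&\gamma I&\ast&\ast\\
\mathcal A_lG_i+\mathcal B_lR_i&\mathcal B^w_l&S_j&\ast\\
\mathcal C_lG_i+\mathcal D_lR_i&\mathcal D^w_l&0&\gamma I
\end{bmatrix}\succ0\quad\text{for all edges }(i,j,l). \tag{3}
$$

The gains $K_i=R_iG_i^{-1}$ then stabilize the system with $\ell_2$-gain at most $\gamma$.

**Definition 2 (Slack count).** The slack count of a solution of (3) is the number of distinct matrices among the $G_i$. The infimum of $\gamma$ over all solutions with slack count at most $N$ is denoted by $\gamma_N$. The *common-slack design* is (3) with $G_i=G$ and $R_i=R$ for all $i$.

The common-slack design is [1, Theorem 3]. The following lemma collects the standard facts about (3) that we need, cf. [1], [8].

**Lemma 1.** *Every solution of (3) satisfies $0\prec S_i\prec G_i+G_i^\top$ and has the following properties on every edge $(i,j,l)$.*

*(a) With $V_i(x)=x^*S_i^{-1}x$, the possibly complex signals in (2) satisfy*
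$$V_j(x^+)+\gamma^{-1}|\tilde z|^2\le V_i(x)+\gamma|\tilde w|^2 .$$

*(b) For a complex row vector $y\ne0$, put $g_i=\operatorname{Re}(yG_iy^*)$ and $\sigma_i=yS_iy^*$. Then $0<\sigma_i<2g_i$ and*
$$
|y\mathcal A^{\rm cl}_{i,l}G_iy^*|^2<(2g_i-\sigma_i)\sigma_j,\qquad |y\mathcal B_l^w|^2<\gamma\sigma_j. \tag{4}
$$

*Conversely, suppose that gains $K_i$ and matrices $P_i\succ0$ satisfy*
$$
|x^+|^2_{P_j}+|\tilde z|^2<|x|^2_{P_i}+\gamma^2|\tilde w|^2 \tag{5}
$$
*on all edges and for all $(x,\tilde w)\ne0$. Then $S_i=G_i=\gamma P_i^{-1}$ and $R_i=K_iG_i$ solve (3).*

*Proof.* Every node has an incoming and an outgoing edge, so the diagonal blocks of (3) give the first claim. Expanding $(G-S)^\top S^{-1}(G-S)\succeq0$ yields

$$
G^\top S^{-1}G\succeq G+G^\top-S\quad\text{for all }S\succ0. \tag{6}
$$

Inserting (6) into (3) and taking a Schur complement gives (a). For $G_i=S_i$, (6) is an equality, which proves the converse. For (b), restrict (3) to the first and third blocks, or to the second and third blocks, and multiply the state blocks by $y$ and $y^*$. ∎

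## III. LOWER BOUND FOR STABILIZATION

In this section, we bound the slack count that is needed for (3) to be feasible with any $\gamma$. The performance channel plays no role.

### A. Underactuated plants

Let $\mathcal U$ be the real left invariant subspace of $A$ that belongs to its unstable eigenvalues. We call the plant *underactuated* if $h_0B=0$ for some nonzero row vector $h_0\in\mathcal U$. This holds in particular if there are more unstable eigenvalues than inputs.

The idea is to find a direction that some short burst amplifies, whichever input was applied before the burst.

**Definition 3 (Obstruction).** An obstruction of length $c\ge1$ is a real row vector $h\neq0$ together with real numbers $p_0,\dots,p_c$ such that

$$
\sum_{l=0}^cp_l\,h\mathcal A_l=h,\qquad\sum_{l=0}^cp_l\,h\mathcal B_l=0. \tag{7}
$$

Its strength is $a=1/\sum_l|p_l|$.

**Lemma 2.** *For either strategy, an underactuated plant has an obstruction of strength $a\ge2$ whose length depends only on $A$.*

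*Proof.* Let $A_{\mathcal U}$ be the map $y\mapsto yA$ on $\mathcal U$, and let $e$ be the degree of its minimal polynomial. Expand $A_{\mathcal U}^{-k}=\sum_{j<e}f_{k,j}A_{\mathcal U}^j$. The powers on the right are linearly independent and $A_{\mathcal U}^{-k}\to0$. Hence $\sum_j|f_{k,j}|\le1/2$ for some $k\ge1$. Multiplying by $A_{\mathcal U}^k$ gives numbers $p_l$ with

$$\sum_lp_lA_{\mathcal U}^{l+1}=I,\qquad\sum_l|p_l|\le1/2 .$$

Thus the first equation of (7) holds for all $h\in\mathcal U$.

For the zero strategy, take $h=h_0A$, so that $h\mathcal B_l=h_0A^{l+1}B$. For the hold strategy, take $h=h_0(A-I)$, so that $h\mathcal B_l=h_0A^{l+1}B-h_0B$. In both cases, $h\ne0$ and $\sum_lp_lh\mathcal B_l$ is a multiple of $h_0B=0$. ∎

The next lemma determines how many such amplifications one slack matrix can absorb. For $a>1$, define

$$
\nu(a)=\max\Big\{k\ge1:\ a\cos\frac{\pi}{k+1}<1\Big\}.
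$$

In particular, $\nu(a)=1$ for $a\ge2$. The cosine is the numerical radius of the $k\times k$ shift [15], and the connection between numerical radii and block positivity is due to Ando [16].

**Lemma 3.** *Let $a>1$. There exist $\varsigma_1,\dots,\varsigma_k\in(0,2)$ with $\varsigma_{j+1}(2-\varsigma_j)>a^2$ for all $j<k$ if and only if $k\le\nu(a)$.*

*Proof.* Let $T_k$ be the $k\times k$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $a$. Its smallest eigenvalue is $2-2a\cos\frac\pi{k+1}$. If the $\varsigma_j$ exist, then

$$
y^\top T_ky=\varsigma_1y_1^2+(2-\varsigma_k)y_k^2+\sum_{j<k}\big[(2-\varsigma_j)y_j^2+2ay_jy_{j+1}+\varsigma_{j+1}y_{j+1}^2\big]
$$

is positive for $y\ne0$, so $k\le\nu(a)$.

Conversely, let $T_k-\epsilon I\succ0$ with $\epsilon>0$, and write the positive pivots of this matrix as $2-\varsigma_j$. Then $\varsigma_1=\epsilon$ and $\varsigma_{j+1}=\epsilon+a^2/(2-\varsigma_j)$, as required. ∎

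**Theorem 1 (Slack count for stabilization).** *If the plant has an obstruction of length $c$ and strength $a>1$, then the slack count of every solution of (3) satisfies*

$$
N\ge\left\lceil\frac{\lfloor d/c\rfloor+1}{\nu(a)}\right\rceil. \tag{8}
$$

*Proof.* We apply Lemma 1(b) with $y=h$. By (7),

$$\sum_lp_l\,h\mathcal A^{\rm cl}_{i,l}G_ih^\top=g_i .$$

Hence each node $i$ has a label $l\le c$ with $|h\mathcal A^{\rm cl}_{i,l}G_ih^\top|\ge ag_i$. If $|i|\le d-c$, the corresponding edge exists, and (4) gives

$$
\sigma_j>\frac{a^2g_i^2}{2g_i-\sigma_i}\ge a^2\sigma_i. \tag{9}
$$

Starting at $o$, we can follow $\lfloor d/c\rfloor$ such edges. This gives a path with $\lfloor d/c\rfloor+1$ nodes along which $\sigma$ increases.

Suppose that $k$ of these nodes have the same slack matrix, and thus the same value $g$. Let $\varsigma_1,\dots,\varsigma_k\in(0,2)$ be their values $\sigma/g$ in the order of the path. Since $\sigma$ also increases between two visits, (9) implies $\varsigma_{j+1}(2-\varsigma_j)>a^2$. Lemma 3 gives $k\le\nu(a)$, and (8) follows. ∎

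Combining the theorem with Lemma 2 gives the first main result.

**Corollary 1.** *For every underactuated plant, there is a constant $c$, depending only on $A$, such that $N>d/c$ for both strategies and all WHRT constraints $\binom rs$. In particular, the common-slack design is infeasible whenever $d\ge c$.*

For the common-slack design, the label selected in the proof is the same at all nodes. Its infeasibility therefore persists on any other lifted WHRT graph in the sense of [1].

Underactuation cannot be omitted. Consider the zero strategy and a plant that is not underactuated and has no eigenvalue on the unit circle. Write $A=\operatorname{diag}(A_u,A_s)$ with $\|A_s\|<1$, and split $B$ into $B_u$ and $B_s$. Since $B_u$ has full row rank, some $K=[K_u\ \ 0]$ satisfies $A_u+B_uK_u=0$. Then

$$
\mathcal A_l^{\rm cl}=\begin{bmatrix}0&0\\A_s^lB_sK_u&A_s^{l+1}\end{bmatrix}
$$

is a strict contraction for all $l$, once the stable coordinates are given a small weight. One slack matrix thus suffices for every constraint.

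### B. Exactness of the bound

We now show that (8) cannot be improved for any $a$ and $d$.

**Theorem 2 (Exact slack count).** *Let $a>1$, use the zero strategy, and let*

$$
A=\begin{bmatrix}0&1\\a&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}, \tag{10}
$$

*with any performance channel. If $r\le d$, no controller stabilizes the system. If $r>d$, the smallest slack count for which (3) is feasible is $\lceil(d+1)/\nu(a)\rceil$, and it is attained with the non-switched gain $K=[0\ \ {-1}]$.*

*Proof.* Let $e_1,e_2$ be the unit vectors and $h=e_1^\top$. Then $h\mathcal A_1=ah$ and $h\mathcal B_1=0$. This is an obstruction of length $1$ and strength $a$, so Theorem 1 gives the lower bound. If $r\le d$, the sequence $\alpha=(1,1,\dots)$ is admissible. It multiplies $hx$ by $a$ from each success to the next, for any input.

Let $r>d$. The stated gain gives

$$
\mathcal A^{\rm cl}_{2k-1}=a^ke_1e_1^\top,\qquad\mathcal A^{\rm cl}_{2k}=a^{k+1}e_2e_1^\top .
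$$

Take $\varsigma_1,\dots,\varsigma_\nu$ from Lemma 3 with $\nu=\nu(a)$, and choose $L$ with $L\varsigma_1(2-\varsigma_\nu)>a^2$. For $t=u\nu+j-1$ with $u\ge0$ and $1\le j\le\nu$, set $\bar g_t=L^u$ and $\bar\sigma_t=L^u\varsigma_j$. Then

$$\bar\sigma_{t+1}(2\bar g_t-\bar\sigma_t)>a^2\bar g_t^2,$$

and hence $\bar\sigma_{t+1}>a^2\bar\sigma_t$. Since $2k-1\ge k$, it follows that

$$
\bar\sigma_{t+2k-1}(2\bar g_t-\bar\sigma_t)>a^{2k}\bar g_t^2\quad\text{for all }k\ge1. \tag{11}
$$

Let $t(i)\in\{0,\dots,d\}$ be the sum of the longest suffix of $i$ that consists of odd entries. Because $r>d$, no $r$ consecutive labels are all odd. Every edge with odd label $l$ therefore satisfies $t(j)=t(i)+l$. Put

$$
G_i=\operatorname{diag}(\bar g_{t(i)},L'),\qquad S_i=\operatorname{diag}(\bar\sigma_{t(i)},L'),\qquad R_i=KG_i .
$$

Consider the submatrix of (3) formed by the first and third blocks. For odd labels, it is positive definite by (11). For even labels, its only off-diagonal entry couples $2\bar g_{t(i)}-\bar\sigma_{t(i)}$ to $L'$, so it is positive definite for large $L'$. By a Schur complement, (3) then holds for large $\gamma$. The slack count is at most $\lceil(d+1)/\nu\rceil$. ∎

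For the plant (10) with $r>d$, the common-slack design is consequently feasible if and only if $a\cos\frac\pi{d+2}<1$.

## IV. LOWER BOUNDS ON THE $\ell_2$-GAIN

We now turn to the hold strategy, where even a fully actuated plant is affected. The mechanism is as follows. A held input that corrects the state quickly overshoots during a long burst. With few slack matrices, (3) cannot accommodate this overshoot, so it forces an exponentially slow correction. A disturbance amplified by the burst then remains in the output for exponentially many steps.

**Assumption 1.** The hold strategy is used. The matrix $A$ has an unstable eigenvalue $\lambda\in\mathbb C$ with a left eigenvector $q$ such that $qB^w\ne0$. The matrix $\begin{bmatrix}A-I&B\\C&D\end{bmatrix}$ has full column rank.

With $E_i=A+BK_i-I$, the hold strategy gives

$$
\mathcal A^{\rm cl}_{i,l}=I+\sum_{k=0}^lA^kE_i,\qquad q\mathcal A^{\rm cl}_{i,l}=q+\Sigma_l\,qE_i, \tag{12}
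$$

where $\Sigma_l=\sum_{k=0}^l\lambda^k$. Note that

$$|\Sigma_l|\ge c_0|\lambda|^l,\qquad c_0:=\frac{|\lambda|-1}{|\lambda-1|}\in(0,1].$$

### A. Slow trajectories

The rank condition ensures that a slow motion of $qx$ cannot be hidden from the output.

**Lemma 4.** *Under Assumption 1, there is $c_1>0$ with the following property. Let $0<\delta\le c_1$, and let a complex trajectory of (1) with $w=0$ satisfy $|q(x_{k+1}-x_k)|\le\delta|qx_0|$ for all $k$. Then $\|z\|_2^2\ge c_1|qx_0|^2/\delta$.*

*Proof.* With $\zeta$ acting as the forward shift, the trajectory satisfies

$$
\begin{bmatrix}A-\zeta I&B\\C&D\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}0\\z\end{bmatrix}.
$$

Select $n+m$ rows that are independent at $\zeta=1$. Their determinant $\chi(\zeta)=\sum_{j=0}^n\chi_j\zeta^j$ satisfies $\chi(1)\ne0$. Multiplying these rows by their adjugate and then by $[q\ \ 0]$ gives

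$$
\sum_{j=0}^n\chi_j\,qx_{k+j}=\sum_{j=0}^n\Gamma_jz_{k+j}, \tag{13}
$$

where the row vectors $\Gamma_j$ depend only on the plant.

We may assume $qx_0=1$, so that $|qx_k-1|\le k\delta$. Put $\theta=|\chi(1)|/(2\sum_j|\chi_j|)$. For $k+n\le\theta/\delta$, the left side of (13) has modulus at least $|\chi(1)|/2$. If $\delta\le\theta/(2n)$, there are at least $\theta/(2\delta)$ such indices $k\geq0$. By Young's inequality, the right side of (13) has $\ell_2$-norm at most $\sum_j|\Gamma_j|\,\|z\|_2$. The claim follows. ∎

### B. The certified gain

The main step is to show that $qS_iq^*$ cannot greatly exceed its value at $o$ as long as enough losses remain available. Fix an integer $c\ge1$ with $|\lambda|^c\ge18/c_0$.

**Lemma 5.** *Under Assumption 1, every solution of (3) with slack count $N$ satisfies*
$$qS_iq^*<16^N\,qS_oq^*\quad\text{for all nodes with }|i|\le d-cN .$$

*Proof.* We use Lemma 1(b) with $y=q$, and we put $\hat g_i=qG_iq^*$ and $\epsilon_i=qE_iG_iq^*$. Then $|\hat g_i|\ge g_i$. By (4) and (12),

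$$
|\hat g_i+\Sigma_l\epsilon_i|^2<2g_i\sigma_j<4g_ig_j\quad\text{on every edge }(i,j,l). \tag{14}
$$

Call a node *slow* if $|\hat g_i+\epsilon_i|\ge|\hat g_i|/2$, and *fast* otherwise. At a slow node, (14) shows that the edge with label $0$ satisfies

$$
\sigma_j>g_i/8,\qquad g_j>g_i/16. \tag{15}
$$

At a fast node, $|\epsilon_i|>|\hat g_i|/2$. For $k\ge1$, the choice of $c$ gives $|\Sigma_{ck}|/2-1\ge18^k/2-1\ge2\cdot4^k$. By (14), an edge with label $ck$ from a fast node therefore satisfies

$$
g_j>16^kg_i. \tag{16}
$$

There are at most $N$ distinct values $g_i$. Sort them, and cut the list between consecutive values whose ratio is at least $16$. We call the resulting groups clusters. Within a cluster of $k$ values, all ratios are at most $16^{k-1}$.

Start a walk at a node $i$ with $|i|\le d-cN$. At a slow node, take the label $0$. At a fast node whose cluster has $k$ values, take the label $ck$. By (15), a step from a slow node never leads to a lower cluster. By (16), a step from a fast node leads to a strictly higher cluster. Each cluster thus contributes at most one nonzero label. The labels used sum to at most $cN$, so all required edges exist.

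After finitely many steps, the walk meets only slow nodes and takes only the label $0$. It then reaches $o$ and stays there. Hence $o$ is slow, and its cluster is not lower than that of $i$. This gives $g_i\le16^{N-1}g_o$, while (15) at the self-loop of $o$ gives $g_o<8\sigma_o$. Therefore, $\sigma_i<2g_i<16^N\sigma_o$. ∎

**Theorem 3 (Certified gain).** *Under Assumption 1, there is $\varepsilon\in(0,1)$, depending only on the plant, such that for every constraint $\binom rs$,*

$$
\gamma_N\ge\varepsilon^N|\lambda|^{3d/2}\quad\text{whenever }1\le N\le\varepsilon d. \tag{17}
$$

*Proof.* It suffices to consider a solution with slack count exactly $N\le\varepsilon d$. Take $\varepsilon\le1/c$, put $l=d-cN$, and consider the edge $(o,j,l)$. Lemma 5 gives $\sigma_j<16^N\sigma_o$, so the second inequality of (4) yields

$$
\gamma\sigma_o\ge16^{-N}|qB^w|^2|\lambda|^{2l}. \tag{18}
$$

Let $V_o(x)\le1$. Then $V_j(\mathcal A^{\rm cl}_{o,l}x)\le1$ by Lemma 1(a). The Cauchy–Schwarz inequality gives $|qx|\le\sqrt{\sigma_o}$ and $|q\mathcal A^{\rm cl}_{o,l}x|\le4^N\sqrt{\sigma_o}$. With (12), we obtain

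$$
|qE_ox|\le\delta\sqrt{\sigma_o},\qquad\delta:=\frac{2\cdot4^N}{c_0|\lambda|^l}. \tag{19}
$$

For sufficiently small $\varepsilon$, the condition $1\le N\le\varepsilon d$ implies $\delta\le c_1$.

Now consider the loss-free trajectory with $w=0$ that starts at $x_0=S_oq^*/\sqrt{\sigma_o}$ and uses the gain $K_o$. It has $V_o(x_0)=1$ and $qx_0=\sqrt{\sigma_o}$. Lemma 1(a) on the self-loop of $o$ gives $V_o(x_k)\le1$ for all $k$, as well as $\|z\|_2^2\le\gamma$. Since $x_{k+1}-x_k=E_ox_k$, (19) and Lemma 4 imply $\gamma\ge c_1\sigma_o/\delta$. Together with (18), this gives

$$
\gamma^2\ge\tfrac12c_0c_1|qB^w|^2\,\big(64|\lambda|^{3c}\big)^{-N}|\lambda|^{3d}.
$$

Decreasing $\varepsilon$ if necessary yields (17). ∎

### C. The actual gain

Theorem 3 leaves open whether only the certificate is poor. For the common-slack design, the controller itself is poor, so no subsequent analysis can remove the loss.

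**Theorem 4 (Actual gain).** *Let Assumption 1 hold, and let $\lambda$ be algebraically simple. There are $d_0$ and $\varepsilon>0$, depending only on the plant, such that the following holds for $d\ge d_0$ and every window length. Each controller obtained from a solution of the common-slack design has $\ell_2$-gain at least $\varepsilon|\lambda|^{3d/2}$.*

*Proof.* Let $H=G+G^\top$ and $P=H^{-1}$. Inequality (6) with $S=H/2$ gives $H\preceq4G^\top PG$. The first and third blocks of (3) give

$$(\mathcal A_l^{\rm cl}G)^\top S_j^{-1}\mathcal A_l^{\rm cl}G\prec H .$$

Hence $V_j(\mathcal A_l^{\rm cl}x)\le4|x|_P^2$. Along further edges, $V$ does not increase, and $V_i(x)\ge|x|_P^2$ at every node. With $E=A+BK-I$, it follows that

$$
\|\mathcal A_l^{\rm cl}\|_P\le2\quad(0\le l\le d),\qquad\|(I+E)^k\|_P\le2\quad(k\ge0). \tag{20}
$$

This is an analogue of the power bound for operators of numerical radius one, cf. [16].

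The norm in (20) is unknown, and we eliminate it by taking a trace. Let $v$ be the right eigenvector for $\lambda$ with $qv=1$. The spectral projector is a polynomial in $A$, say

$$vq=\sum_{k=0}^{n-1}f_kA^k .$$

By (12) and (20), $\|A^lE\|_P=\|\mathcal A^{\rm cl}_l-\mathcal A^{\rm cl}_{l-1}\|_P\le4$ for $1\le l\le d$. Put $l_0=d-n+1\ge1$. Since $\lambda^{l_0}vqE=\sum_kf_kA^{l_0+k}E$, we have $\|vqE\|_P\le4|\lambda|^{-l_0}\sum_k|f_k|$. The trace of a matrix of rank at most one is bounded by any of its induced norms. Thus, for all $t\ge0$,

$$
|qE(I+E)^tv|=\big|\operatorname{tr}\big(vqE(I+E)^t\big)\big|\le\delta:=8|\lambda|^{-l_0}\sum_k|f_k| .
$$

For large $d$, Lemma 4 shows that the loss-free response from the state $v$ has output energy at least $c_1/\delta$.

It remains to reach $v$ with little energy. Take $\alpha=(d,0,0,\dots)$ and $x_0=0$, so that the held input is zero for $k\le d$. Choose $\omega$ with $qB^w\omega=1$. Set $w_{n-1-k}=\lambda^{-l_0}f_k\omega$ for $0\le k<n$, and $w=0$ afterwards. Then

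$$x_{d+1}=\lambda^{-l_0}A^{l_0}vqB^w\omega=v,\qquad\|w\|_2^2\le M|\lambda|^{-2l_0}.$$

Hence $\|z\|_2^2/\|w\|_2^2\ge|\lambda|^{3l_0}/M$. Since the system is real, the real or the imaginary part of $w$ achieves at least this ratio. ∎

The proof uses the graph only through (20). It therefore applies to any other lifted WHRT graph as well.

## V. CONTROLLER SYNTHESIS

In this section, we construct solutions of (3) that match the lower bounds.

### A. Scaled slack matrices

A non-switched controller does not require equal slack matrices. It suffices that

$$
G_i=\theta_iG,\qquad R_i=\theta_iR \tag{21}
$$

with prescribed scalars $\theta_i>0$, because then $K_i=RG^{-1}$ for all $i$. With (21), condition (3) is an LMI with the same variables and size as the common-slack design.

We let $\theta_i$ grow with the recent losses. Balancing growth during losses against decay during successes is the idea behind rate-based stability analysis [17], [18]. Here it is used to select slack matrices. For parameters $\beta>1$ and $\eta>0$, define

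$$
\phi(i)=\frac1r\sum_{t=1}^{r-1}t\,i_t,\qquad\psi(i)=\eta\lfloor\phi(i)/\eta\rfloor,\qquad\theta_i=\beta^{2\psi(i)}. \tag{22}
$$

Since $0\le\phi(i)\le d$, the slack count is at most $1+d/\eta$.

**Theorem 5 (Scaled synthesis).** *For either strategy, suppose that $K$, $P\succ0$, $\rho\in(0,1)$, and $\beta>1$ satisfy*

$$
\|\mathcal A_l+\mathcal B_lK\|_P\le\rho\beta^l\ \text{ for all }l\ge0,\qquad\sup_k\beta^{-k}\|A^k\|<\infty. \tag{23}
$$

*Choose $\eta>0$ with $\rho\beta^{2\eta}<1$. Then, for every constraint with $d\le\eta r$, the LMI (3) with (21) and (22) has a solution with $\gamma\le M\beta^d$. Data satisfying (23) exist for every stabilizable pair $(A,B)$.*

*Proof.* On an edge $(i,j,l)$, we have

$$\phi(j)-\phi(i)=l-\frac{|i|+l}{r}\ge l-\eta,$$

and thus $\psi(j)\ge\psi(i)+l-2\eta$. The numbers $m_i=\beta^{2(d-\psi(i))}\in[1,\beta^{2d}]$ therefore satisfy

$$
\beta^{2l}\le m_j\beta^{2l}\le\beta^{4\eta}m_i. \tag{24}
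$$

By (23) and summation of geometric series, $\mathcal B^w_l$, $\mathcal C_l+\mathcal D_lK$, and $\mathcal D^w_l$ have norms at most $M\beta^l$. Put $\rho_1=\rho\beta^{2\eta}<1$. Then (24) gives

$$
m_j|x^+|_P^2\le m_i\big(\rho_1|x|_P+M|\tilde w|\big)^2\le m_i\big(\rho_1|x|_P^2+M|\tilde w|^2\big)
$$

and $|\tilde z|^2\le Mm_i(|x|_P^2+|\tilde w|^2)$. Hence (5) holds with $P_i=\omega m_iP$, for a sufficiently large constant $\omega$, and with $\gamma=M\beta^d$. The solution provided by Lemma 1 has the form (21).

If $(A,B)$ is stabilizable, choose $K$, $P$, and $\rho$ with $\|A+BK\|_P\le\rho<1$. The norms in (23) grow at most exponentially, so (23) holds for large $\beta$. ∎

Together with Corollary 1, this settles the order of the slack count.

**Corollary 2.** *For every stabilizable underactuated plant and either strategy, there is $\eta>0$ such that the smallest feasible slack count is $\Theta(d)$, uniformly over all constraints with $1\le d\le\eta r$. This order is attained by a non-switched controller.*

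### B. Plants with one unstable pole

We finally show that both the exponent $3/2$ and the exponential dependence on $N$ in Theorem 3 are sharp.

**Assumption 2.** Assumption 1 holds with a simple real eigenvalue $\lambda>1$, and all other eigenvalues lie in the open unit disc. Moreover, $qB\ne0$, and the right eigenvector $v$ for $\lambda$ satisfies $Cv\ne0$.

Choose coordinates $x=(\xi,x^{\rm s})$ in which $A=\operatorname{diag}(\lambda,A_s)$ with $\|A_s\|\le\vartheta<1$. Let $B_u\neq0$ be the first row of $B$. For $0<\kappa\le1$, define

$$
K^\kappa=\big[-(\lambda-1)(1+\kappa)B_u^\top/|B_u|^2\quad0\big].
$$

By (12), this gain yields

$$
\mathcal A_l^{\rm cl}=\begin{bmatrix}1-\delta_l&0\\F_l&A_s^{l+1}\end{bmatrix},\qquad\delta_l=\kappa(\lambda^{l+1}-1),\qquad|F_l|\le M. \tag{25}
$$

Put $\Lambda_l=l+1+\sum_{k<l}(1-\delta_k)^2$. Summing over the samples of one burst gives, uniformly in $\kappa$,

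$$
\begin{aligned}
|\xi^+|&\le|1-\delta_l|\,|\xi|+M\lambda^l|\tilde w|,\\
|x^{{\rm s}+}|^2&\le\vartheta|x^{\rm s}|^2+M(\xi^2+|\tilde w|^2),\\
|\tilde z|^2&\le M\big(\Lambda_l\xi^2+|x^{\rm s}|^2+\lambda^{2l}|\tilde w|^2\big).
\end{aligned} \tag{26}
$$

We use two values of $\kappa$.

- The *slow gain* has $\kappa=\lambda^{-d-1}$. For $l\le d$, it satisfies $(1-1/\lambda)\lambda^{l-d}\le\delta_l<1$ and $\Lambda_l\le2l+1$.
- The *fast gain* has $\kappa=1/(2\lambda)$. With $\rho_0=(\lambda+1)/(2\lambda)<1$, it satisfies $-\lambda^l/2\le1-\delta_l\le\rho_0$. Hence $|1-\delta_l|\le\rho_0\lambda^l$ and $\Lambda_l\le M\lambda^{2l}$.

Fix an integer $J\ge1$ with $\rho_0\lambda^{1/J}<1$. The next design uses the slow gain, except during a short recovery phase after a very long burst.

**Lemma 6.** *Let Assumption 2 hold. Let $b=0$, or let $b$ be an integer with $1\le b\le d/4$ and $2Jb\le r-2$. Then (3) has a solution with slack count at most $2Jb+1$ and $\gamma\le M\lambda^{(3d-b)/2}$. For $b=0$, it is a solution of the common-slack design.*

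*Proof.* Call a label *long* if it exceeds $d-b$. A node contains at most one long entry. If it contains none, set $\varphi(i)=0$. Otherwise, start with the value $b$ at the long entry and process the later entries $l$ in order. A positive value $\varphi$ is replaced by $\varphi+l-1/J$, and the value $0$ is kept. Let $\varphi(i)$ be the final value.

The labels within $r-1$ steps after a long label sum to less than $b$. Hence $\varphi(i)$ is a multiple of $1/J$ in $[0,2b]$, and it is zero once $2Jb$ later entries have been processed. In particular, it is zero when the long entry is the oldest entry of the node. Every edge $(i,j,l)$ is therefore of one of three types:

1. $\varphi(i)=\varphi(j)=0$ and $l\le d-b$;
2. $\varphi(i)=0$, $\varphi(j)=b$, and $l$ is long;
3. $\varphi(i)>0$, $\varphi(j)=\varphi(i)+l-1/J$, and $\varphi(i)+l\le2b$.

Use the slow gain where $\varphi(i)=0$ and the fast gain elsewhere. Put $m_i=\lambda^{d-2\varphi(i)}$. We claim that on every edge

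$$
m_j(\xi^+)^2\le m_i\xi^2-\Lambda_l\xi^2/M+M\lambda^{3d-b}|\tilde w|^2. \tag{27}
$$

For types 1 and 2, (26) and convexity of the square give

$$(\xi^+)^2\le(1-\delta_l)\xi^2+M\lambda^{2l}|\tilde w|^2/\delta_l\le(1-\delta_l)\xi^2+M\lambda^{l+d}|\tilde w|^2 .$$

Further, $m_j\le m_i=\lambda^d$, $m_j\lambda^{l+d}\le\lambda^{3d-b}$, and $\lambda^d\delta_l\ge(1-1/\lambda)\lambda^l\ge\Lambda_l/M$. This proves (27).

For type 3, we have $m_j=m_i\lambda^{2/J-2l}$. With $\rho_1=\rho_0\lambda^{1/J}<1$, it follows that

$$m_j(\xi^+)^2\le m_i\big(\rho_1\xi^2+M|\tilde w|^2\big).$$

Moreover, $\lambda^d\ge m_i\ge\lambda^{d-4b+2l}\ge\lambda^{2l}\ge\Lambda_l/M$. This proves (27) again.

Now put $P_i=\operatorname{diag}(\omega_1m_i,\omega_2I)$. Choose first $\omega_2$ and then $\omega_1$ as sufficiently large constants. Since $\Lambda_l\ge1$ and $\lambda^{2l}\le\lambda^{3d-b}$, (26) and (27) give (5) with $\gamma^2=M\lambda^{3d-b}$. There are at most $2Jb+1$ distinct matrices $P_i$, so Lemma 1 completes the proof. ∎

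**Theorem 6 (Trade-off between slack count and gain).** *Under Assumption 2, there are positive constants $\eta,d_0,k_1,k_2,M$, depending only on the plant, such that*

$$
\frac1M\max\{\lambda^d,\lambda^{3d/2-k_1N}\}\le\gamma_N\le M\max\{\lambda^d,\lambda^{3d/2-k_2N}\} \tag{28}
$$

*for all $N\ge1$ and all constraints with $d_0\le d\le\eta r$. In this range, the non-switched design (21) attains $\gamma\le M\lambda^d$, and every stabilizing choice of gains $K_i$ has $\ell_2$-gain at least $\lambda^d/M$.*

*Proof.* Take $\alpha=(d,0,0,\dots)$, $x_0=0$, and a disturbance supported at $k=0$. For any gains, $z_d=CA^{d-1}B^ww_0$. Since $Cv\ne0$ and $qB^w\ne0$, the $\ell_2$-gain is at least $\lambda^d/M$ for large $d$.

For $N\le\varepsilon d$, the second term of the lower bound follows from Theorem 3 if $\lambda^{-k_1}\le\varepsilon$. For $N>\varepsilon d$, that term is at most $\lambda^d$ if $k_1\ge1/(2\varepsilon)$. This proves the lower bound.

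For the upper bound, take the fast gain and $P=\operatorname{diag}(1,\epsilon^2I)$. By (25),

$$\|\mathcal A_l^{\rm cl}\|_P\le\big(\max\{\rho_0,\vartheta\}+M\epsilon\big)\lambda^l .$$

Thus (23) holds with $\beta=\lambda$ for small $\epsilon$. Theorem 5 provides $\eta$ and shows that $\gamma_N\le M\lambda^d$ for $N\ge1+d/\eta$.

For $N<1+d/\eta$, put $k_2=\frac18\min\{1/J,\eta\}$ and $b=\lfloor2k_2(N-1)\rfloor$. Then $b\le d/4$ and $2Jb\le(N-1)/2<r/2$. For large $d_0$, we have $r\ge4$, so that $2Jb\le r-2$. Lemma 6 now gives $\gamma_N\le M\lambda^{3d/2-k_2N}$. ∎

The solution in Lemma 6 with $b=0$ has a single Lyapunov matrix, and it is valid for arbitrary bursts of at most $d$ losses. Under Assumption 2, the common-slack design thus has the same order $\lambda^{3d/2}$ as a bounded-loss design that ignores the window. By Theorem 4, this holds for the actual gain too.

## VI. EXAMPLES

All statements in this section follow from the formulas above and need no numerical solver.

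First, consider (10) with $a=1.1$ and $s=100$. Since $1.1\cos(\pi/7)\approx0.991$ and $1.1\cos(\pi/8)\approx1.016$, we have $\nu(a)=6$. By Theorem 2, the common-slack design tolerates exactly 5 losses per window, and a longer window does not raise this number. The non-switched gain $K=[0\ \ {-1}]$ tolerates 49 losses, which is optimal. Certifying this with (3) requires exactly 9 slack matrices, whereas the switched design provides about $5\cdot10^{28}$. For $a=2$, the common-slack design is infeasible even for one loss in an arbitrarily long window.

Second, consider the plant of [1, Sec. VI],

$$
A=\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad B=B^w=\begin{bmatrix}1\\1\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad D=D^w=1 .
$$

Its eigenvalues are $\lambda=(1+\sqrt5)/2$ and $-1/\lambda$. With $q=[1\ \ \lambda]$ and $v=q^\top$, we find $qB=qB^w=Cv=1+\lambda$. The matrix in Assumption 1 has determinant $2$. Assumption 2 therefore holds for the hold strategy.

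In the range of Theorem 6, the best actual gain obtainable from the common-slack design grows like $\lambda^{3d/2}\approx2.058^d$. The scaled design attains the optimal order $\lambda^d\approx1.618^d$. The computations in [1] use the zero strategy, under which this plant is not subject to our lower bounds.

## VII. CONCLUSIONS

We quantified the effect of sharing slack matrices in LMI synthesis for WHRT control systems. For stabilizable underactuated plants and small loss fractions, a number of slack matrices linear in $d$ is necessary and sufficient for feasibility. For the hold strategy and one positive unstable pole satisfying Assumption 2, a linear number is also what is needed to lower the exponent of the certified gain from $3/2$ to its optimal value $1$. In both cases, prescribed multiples of a single slack matrix suffice, so neither acknowledgments nor additional decision variables are required.

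The constants $k_1$ and $k_2$ in (28) are not shown to agree, and our construction for intermediate $N$ uses a switched controller. It remains open whether a non-switched controller achieves the same intermediate trade-off. The sharp exponents for negative, complex, or multiple unstable poles are also open.
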